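\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cone}{\operatorname{cone}}

\begin{document}
\title[Sharp rates for a cyclic active set algorithm]{Best approximation problems: Sharp rates for a cyclic active set algorithm on smooth sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{90C25, 90C20, 41A25, 52A20}
\keywords{best approximation, projection algorithms, active set methods, lower bounds}

\begin{abstract}
Pang proposed to project a point onto an intersection of convex sets by feeding supporting halfspaces into the dual active set method of Goldfarb and Idnani. We determine how much this algorithm gains from smoothness when the sets are visited cyclically, and only the active halfspaces and a fixed number of recent ones are stored. Suppose the intersection has nonempty interior in $\R^{n}$ and the boundaries are $C^{1,\alpha}$ near the solution. For $0<\alpha<1$, the error in the optimal value after $k$ iterations is $O(k^{-(1+\alpha)/(1-\alpha)})$. Our main result is that this rate is exact. For each such $\alpha$ and each memory size, one problem in $\R^{4}$, with four halfspaces and one $C^{1,\alpha}$ set, has an error of this order for all $k$, even if every quadratic program is solved to optimality. For $\alpha=1$ the convergence is linear, and it need not be superlinear for analytic boundaries.
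\end{abstract}

\maketitle
\tableofcontents{}

\section{Introduction}

Let $K_{1},\dots,K_{r}$ be closed convex sets in $\R^{n}$ with a common point, and let $x_{0}\in\R^{n}$. The \emph{Best Approximation Problem} (BAP) is
\begin{equation}
\mbox{(BAP):}\quad\min\ \|x-x_{0}\|\quad\mbox{s.t. }x\in K:=\bigcap_{l=1}^{r}K_{l}.\label{eq:BAP}
\end{equation}
We write $\bar{x}$ for its solution and $D$ for its optimal value, and assume $D>0$.

Projecting a point outside $K_{l}$ onto $K_{l}$ yields a halfspace that contains $K$. Haugazeau's algorithm \cite{Hau68} projects $x_{0}$ onto the intersection of the newest such halfspace and one aggregate of the earlier ones. Pang \cite[Algorithm 3.1]{Pan13} keeps the active halfspaces separate instead. Each new halfspace is brought in by an \emph{inner GI step}, which is one iteration of the dual quadratic programming (QP) algorithm of Goldfarb and Idnani \cite{GI83}. Dropped halfspaces may be revisited by further inner GI steps.

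The gain can be large. In the experiment of \cite[Section 4]{Pan13}, with two discs visited cyclically, this algorithm reaches machine precision in 11 iterations, while Haugazeau's algorithm has about three correct digits after 90,000. It is suggested in \cite[Subsection 1.3]{Pan13} that the algorithms of that paper can behave like Newton's method when the boundaries are smooth enough and the intersection is regular. We ask what rate smoothness guarantees for the BAP.

Every iterate $x_{k}$ is the projection of $x_{0}$ onto a polyhedron containing $K$. We measure progress by the error in the optimal value,
\[
\Delta_{k}:=D-\|x_{k}-x_{0}\|\geq0.
\]
It is related to the error in the iterates by $\Delta_{k}\leq\|x_{k}-\bar{x}\|\leq\sqrt{2D\Delta_{k}}$.

\subsection{Known rates}

The superlinear convergence theorems of \cite{Pan15a} concern the problem of finding some point of $K$, where the point being projected changes at each iteration. For the BAP, \cite[Theorem 4.8]{Pan15b} gives the rate $O(1/k)$ for Haugazeau's algorithm under linear regularity. The same paper shows that Haugazeau's algorithm attains this rate, and gives a lower bound for a wider class of methods when the dimension and the number of constraints are large. These lower bounds do not cover an algorithm that keeps all its active halfspaces on a fixed problem in $\R^{n}$.

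Linear rates are known for some other cutting plane methods that drop cuts. Topkis \cite{Top82} obtained one for smooth nonlinear programs by adding a cut for every constraint in each subproblem. Zhou, Gupta and Udell \cite{ZGU18} obtained one for a limited memory Kelley's method in a polyhedral setting. In the algorithm studied here only one cut is added at a time, and it may be dropped before the other sets have been visited.

The exponent $(1+\alpha)/(1-\alpha)$ below also occurs for the Frank--Wolfe method on uniformly convex sets of power type $1+1/\alpha$. See \cite{KdP21} for upper bounds and \cite{HRP26} for lower bounds on $\ell_{p}$ balls. That method does not reoptimize over an active set, and this reoptimization is the obstacle to a lower bound in our setting.

\subsection{Contributions of this paper}

We study the algorithm of \cite{Pan13} with the sets visited cyclically and without aggregation. Besides the active halfspaces, it may use the $M$ most recent ones, where $M\geq0$ is fixed (Algorithm \ref{alg:main}). When $K$ has nonempty interior, our results are as follows.

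\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Boundaries near $\bar{x}$ & $\Delta_{k}$ on every problem & $\Delta_{k}$ on some problem\\
\hline\hline
arbitrary & $O(k^{-1})$ & $\Theta(k^{-a})$, for any given $a>1$\\
\hline
$C^{1,\alpha}$, $0<\alpha<1$ & $O(k^{-(1+\alpha)/(1-\alpha)})$ & $\Theta(k^{-(1+\alpha)/(1-\alpha)})$\\
\hline
$C^{1,1}$ or analytic & $O(q^{k})$ for some $q<1$ & $\Theta(4^{-k})$\\
\hline
\end{tabular}
\end{center}

The upper bounds are Theorem \ref{thm:upper}. They need neither linear independence of the normals at $\bar{x}$ nor strict complementarity. The first of them follows the argument of \cite{Pan15b}, and is included for comparison.

The main result is Theorem \ref{thm:lower}, which gives the examples in the first two rows. For given $\alpha$ and $M$, it provides a single problem in $\R^{4}$ with five sets on which the lower bound holds for all $k$. Neither the dimension nor the number of sets grows with $M$. The iterates are the same whether one performs a single inner GI step per iteration or solves each QP exactly.

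The example in the last row (Proposition \ref{prop:disc}) is elementary. It shows that no degree of smoothness guarantees superlinear convergence for the BAP.

\subsection{Notation}

We write $P_{C}(x)$ for the projection of $x$ onto a closed convex set $C$, $d(x,C)$ for the distance, and $\partial C$ for the boundary. The conical hull is denoted by $\cone$, and the standard basis vectors by $e_{j}$. The symbol $\Theta(t)$ denotes a quantity between two positive constant multiples of $t$. Throughout, $p:=1+\alpha$.

\section{Preliminaries: The inner GI step and the algorithm}

We recall the inner GI step from \cite{GI83} and \cite[Algorithm 2.3]{Pan13}, omitting the matrix factorizations. Its input is a point $x$ and a family $J$ of halfspaces containing $K$, called \emph{active}. Their outer normals $a_{G}$, $G\in J$, are linearly independent, $x$ lies on all their boundaries, and $x_{0}-x\in\cone\{a_{G}:G\in J\}$. Thus $x$ is the projection of $x_{0}$ onto their intersection.

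Let $H\supset K$ be a halfspace with outer normal $a$ such that $x\notin H$. The step follows a continuous piecewise affine path $x(t)$ from $x(0)=x$, along which
\begin{equation}
x_{0}-x(t)=ta+\sum_{G\in J(t)}\lambda_{G}(t)a_{G},\qquad\lambda_{G}(t)\geq0,\qquad x'(t)=-\Pi_{t}a.\label{eq:path}
\end{equation}
Here $J(t)\subset J$ consists of the halfspaces still retained, and $\Pi_{t}$ is the orthogonal projector onto the orthogonal complement of their normals. A halfspace is dropped only when its multiplier is zero, and it does not return during the step. The step ends when $x(t)$ reaches $\partial H$. The endpoint and the family $J(t)\cup\{H\}$ then have the properties required of an input, and the distance from $x_{0}$ has strictly increased.

\begin{lem}
\label{lem:step}(Length of an inner GI step) Along the path \eqref{eq:path},
\[
\|x(t)-x\|^{2}\leq\|x(t)-x_{0}\|^{2}-\|x-x_{0}\|^{2}\leq D^{2}-\|x-x_{0}\|^{2}.
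\]
\end{lem}

\begin{proof}
The function $\sigma(t)=\|\Pi_{t}a\|$ is nondecreasing, since $J(t)$ only shrinks. By \eqref{eq:path}, the derivative of $\|x(t)-x_{0}\|^{2}$ is $2t\sigma(t)^{2}$. The first inequality follows from
\[
\Big(\int_{0}^{t}\sigma(s)\,ds\Big)^{2}=2\int_{0}^{t}\sigma(s)\int_{0}^{s}\sigma(s')\,ds'\,ds\leq\int_{0}^{t}2s\sigma(s)^{2}\,ds.
\]
The second holds because $\|x(t)-x_{0}\|$ is nondecreasing and is at most $D$ at the endpoint.
\end{proof}

\begin{algorithm}
\label{alg:main}(Cyclic active set algorithm with memory $M$) Start from $x_{0}$ with $J_{0}=\emptyset$. For $k=0,1,\dots$, while $x_{k}\notin K$, do the following.
\begin{enumerate}
\item Examine the sets in cyclic order, beginning after the last one used (with $K_{1}$ if $k=0$), until a set $K_{l}$ with $x_{k}\notin K_{l}$ is found. Put
\[
q_{k}=P_{K_{l}}(x_{k}),\qquad H_{k}=\{x:\langle x_{k}-q_{k},x-q_{k}\rangle\leq0\}.
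\]
\item Let the \emph{pool} consist of $J_{k}$ and the $H_{j}$ with $\max(0,k-M)\leq j\leq k$.
\item Perform an inner GI step from $(x_{k},J_{k})$ with $H_{k}$. Then perform any number of further inner GI steps with violated members of the pool, provided the last point lies in $H_{k}$. Call the result $(x_{k+1},J_{k+1})$.
\end{enumerate}
\end{algorithm}

Taking no further steps in (3) gives the method tested in \cite[Section 4]{Pan13}. Continuing until no member of the pool is violated gives the exact projection of $x_{0}$ onto the intersection of the pool. If the algorithm stops, then $x_{k}=\bar{x}$, and we set all later errors to zero.

The pool has at most $n+M+1$ members and no active family repeats, so an iteration has at most $2^{n+M+1}$ inner GI steps. Lemma \ref{lem:step} and the condition $x_{k+1}\in H_{k}$ give
\begin{equation}
\|x_{k}-q_{k}\|^{2}\leq\|x_{k+1}-x_{k}\|^{2}\leq2^{n+M+2}D\,(\Delta_{k}-\Delta_{k+1}).\label{eq:gain}
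\end{equation}

\section{Upper bounds on the error}

In this section, we prove the rates that the later examples will attain.

\begin{defn}
(Smooth boundary) Let $0<\alpha\leq1$. A closed convex set $C$ is \emph{$C^{1,\alpha}$ near $\bar{x}\in C$} if either $\bar{x}$ is an interior point of $C$, or $C$ agrees near $\bar{x}$ with $\{(u,z):z\geq\varphi(u)\}$ in suitable orthonormal coordinates centered at $\bar{x}$. Here $\varphi$ is convex, $\varphi(0)=0$, $\nabla\varphi(0)=0$, and $\nabla\varphi$ is $\alpha$-H\"older continuous near $0$.
\end{defn}

\begin{thm}
\label{thm:upper}(Rates of Algorithm \ref{alg:main}) Suppose that $K$ has nonempty interior, and fix $M$. Every run of Algorithm \ref{alg:main} has the following properties.
\begin{enumerate}
\item[(a)] $\Delta_{k}=O(1/k)$.
\item[(b)] If all $K_{l}$ are $C^{1,\alpha}$ near $\bar{x}$, where $0<\alpha<1$, then $\Delta_{k}=O(k^{-(1+\alpha)/(1-\alpha)})$.
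\item[(c)] If all $K_{l}$ are $C^{1,1}$ near $\bar{x}$, then $\Delta_{k}=O(q^{k})$ for some $q\in(0,1)$.
\end{enumerate}
\end{thm}

An active halfspace may be very old, and so may touch its set far from the current iterate. The next lemma handles this, because it makes no reference to the point of contact.

\begin{lem}
\label{lem:smooth}(Halfspaces near a smooth boundary) Let $C$ be $C^{1,\alpha}$ near $\bar{x}\in\partial C$. There are a neighborhood $V$ of $\bar{x}$ and a constant $L$ such that, for every closed halfspace $H\supset C$,
\[
d(x,C)\leq L\big(d(x',C)+\|x-x'\|^{p}\big)\quad\mbox{for all }x\in V\cap H\mbox{ and }x'\in V\cap\partial H.
\]
\end{lem}

\begin{proof}
Consider halfspaces containing $C$ whose boundaries come arbitrarily close to $\bar{x}$. Any limit of their unit outer normals is normal to $C$ at $\bar{x}$, and so equals $(0,-1)$. Hence, if $V$ is small and meets $\partial H$, then $H=\{z\geq\ell(u)\}$ for an affine function $\ell$. The function $\psi=\varphi-\ell$ is nonnegative on a ball about $0$ that does not depend on $H$.

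Write $x=(u,z)$ and $x'=(u',z')$. For $V$ small, this ball contains $2u'-u$, so
\[
\psi(u)-2\psi(u')\leq\psi(u)+\psi(2u'-u)-2\psi(u')\leq2L_{0}\|u-u'\|^{p},
\]
where $L_{0}$ is the H\"older constant of $\nabla\varphi$. Since $z\geq\ell(u)$, we have $d(x,C)\leq\psi(u)$. Since $z'=\ell(u')$ and $\varphi$ is $1$-Lipschitz near $0$, we have $\psi(u')\leq\sqrt{2}\,d(x',C)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume that the run is infinite. Below, $C_{1},C_{2},\dots$ are constants independent of the iteration.

\textbf{Step 1: Convergence.} Every set is examined in any $r$ consecutive iterations. By the first inequality in \eqref{eq:gain},
\[
d(x_{k},K_{l})\leq\rho_{k}:=\sum_{j=k}^{k+r-1}\|x_{j+1}-x_{j}\|\quad\mbox{for all }l.
\]
Let $K$ contain the ball with center $\hat{x}$ and radius $R>0$. Then $(Rx_{k}+\rho_{k}\hat{x})/(R+\rho_{k})$ lies in each $K_{l}$, as it is a convex combination of $P_{K_{l}}(x_{k})$ and a point of this ball. The iterates are bounded, so
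\begin{equation}
\Delta_{k+r}\leq\Delta_{k}\leq d(x_{k},K)\leq C_{1}\rho_{k}\leq C_{2}(\Delta_{k}-\Delta_{k+r})^{1/2}.\label{eq:rec0}
\end{equation}
In particular $\Delta_{k}\to0$, and both $x_{k}$ and $q_{k}$ converge to $\bar{x}$. In Steps 2 and 3, assume that the sets are $C^{1,\alpha}$ near $\bar{x}$.

\textbf{Step 2: Only sets with an active halfspace matter.} Let $I_{k}$ be the set of those $l$ for which $K_{l}$ generated a member of $J_{k}$. We claim that for all large $k$, every $l\in I_{k}$ satisfies $\bar{x}\in\partial K_{l}$, and
\begin{equation}
\Delta_{k}\leq C_{3}\max_{l\in I_{k}}d(x_{k},K_{l}).\label{eq:active}
\end{equation}

Write $x_{0}-x_{k}=\sum_{G\in J_{k}}\lambda_{G}a_{G}$ with unit normals. Since $\langle a_{G},x_{k}-\hat{x}\rangle\geq R$, the multipliers are bounded. Suppose that $I_{k}=I$ for infinitely many $k$. For $l\in I$, there are halfspaces containing $K_{l}$ whose boundaries pass through these $x_{k}$. Thus $\bar{x}\in\partial K_{l}$, and the normals of these halfspaces converge to the unit outer normal $\nu_{l}$ of $K_{l}$ at $\bar{x}$. Passing to a subsequence gives $x_{0}-\bar{x}=\sum_{l\in I}\bar{\lambda}_{l}\nu_{l}$ with $\bar{\lambda}_{l}\geq0$. By the Cauchy--Schwarz inequality,
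\[
D\Delta_{k}\leq\langle x_{0}-\bar{x},x_{k}-\bar{x}\rangle=\sum_{l\in I}\bar{\lambda}_{l}\langle\nu_{l},x_{k}-\bar{x}\rangle\leq\sum_{l\in I}\bar{\lambda}_{l}\,d(x_{k},K_{l}).
\]
There are finitely many such sets $I$, and $I_{k}$ is one of them for all large $k$. This proves the claim.

\textbf{Step 3: Progress over a window.} Put $W=M+(n+1)r$. Fix a large $s$, and let
\[
\rho=\sum_{j=s}^{s+W-1}\|x_{j+1}-x_{j}\|.
\]
Call $H_{j}$ \emph{old} if $j<s$. From iteration $s+M$ on, the only old halfspaces in the pool are active ones. The family of old active halfspaces can therefore only shrink, and it has at most $n$ members. So there is a $k$ with $s+M\leq k\leq s+W-r$ such that $J_{k},\dots,J_{k+r}$ have the same old members.

Let $H\in J_{k}$ be generated by $K_{l}$. We show that $d(x_{k},K_{l})=O(\rho^{p})$.

If $H=H_{j}$ is not old, then $q_{j}\in K_{l}\cap\partial H$ and $\|x_{k}-q_{j}\|\leq2\rho$. Lemma \ref{lem:smooth} with $x'=q_{j}$ gives the bound.

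If $H$ is old, then $x_{k},\dots,x_{k+r}$ all lie on $\partial H$. The set $K_{l}$ is examined in some iteration $j$ with $k\leq j<k+r$. Either $x_{j}\in K_{l}$, or $K_{l}$ generates $H_{j}$. In the second case $x_{j+1}\in H_{j}$, and Lemma \ref{lem:smooth} applied to $H_{j}$ and $q_{j}$ gives $d(x_{j+1},K_{l})=O(\rho^{p})$. In both cases, some $x'\in\partial H$ within distance $\rho$ of $x_{k}$ satisfies $d(x',K_{l})=O(\rho^{p})$. Lemma \ref{lem:smooth} applied to $H$ now gives the bound.

Combining this with \eqref{eq:active} and \eqref{eq:gain}, we get
\begin{equation}
\Delta_{s+W}\leq\Delta_{k}\leq C_{4}\rho^{p}\leq C_{5}(\Delta_{s}-\Delta_{s+W})^{p/2}.\label{eq:rec}
\end{equation}

\textbf{Step 4: Solving the recurrence.} If $p=2$, then \eqref{eq:rec} gives (c). Otherwise put $\gamma=2/p-1=(1-\alpha)/(1+\alpha)$. If $\Delta_{s}\leq2\Delta_{s+W}$, then
\[
\Delta_{s+W}^{-\gamma}-\Delta_{s}^{-\gamma}\geq\gamma\Delta_{s}^{-2/p}(\Delta_{s}-\Delta_{s+W})\geq\gamma(2C_{5})^{-2/p}.
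\]
If $\Delta_{s}>2\Delta_{s+W}$, then the left side is at least $(2^{\gamma}-1)D^{-\gamma}$. So $\Delta_{k}^{-\gamma}$ grows at least linearly, which is (b). The same calculation with $p=1$, applied to \eqref{eq:rec0}, gives (a).
\end{proof}

\section{A slowly converging example in $\R^{4}$}

In this section, we show that Theorem \ref{thm:upper}(b) cannot be improved.

\begin{thm}
\label{thm:lower}(Matching lower bound) Let $0<\alpha<1$ and let $M\geq0$ be an integer. There are a point $x_{0}$ and five closed convex sets in $\R^{4}$ with the following properties.
\begin{enumerate}
\item Four of the sets are halfspaces. The fifth is the epigraph of a convex function on $\R^{3}$ with locally $\alpha$-H\"older gradient, and is $C^{1,\alpha}$ near $\bar{x}$.
\item The intersection has nonempty interior. The boundaries that pass through $\bar{x}$ have mutually orthogonal normals there.
\item All runs of Algorithm \ref{alg:main} with memory at most $M$ have the same iterates, and
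\[
\Delta_{k}=\Theta\big(k^{-(1+\alpha)/(1-\alpha)}\big)\quad\mbox{for all }k\geq1.
\]
\end{enumerate}
\end{thm}

Letting $\alpha$ tend to $0$ shows that the exponent in Theorem \ref{thm:upper}(a) is also the best possible. Products with $\R^{n-4}$ give examples in every dimension $n\geq4$.

We first describe the idea. Write points as $(u,z)\in\R^{3}\times\R$. We project $(0,-1)$ onto the part of an epigraph that lies over the orthant $u\geq0$. The function grows like $\|u\|^{p}$, so a tangent plane taken at distance $v$ from the origin misses the solution by about $v^{p}$. One such plane carries almost all of the multiplier mass. It is tilted slightly, so that it pushes the iterate out along the next coordinate axis.

Projections onto the epigraph then bring the iterate back along this axis in $M+1$ steps, which clears the memory. The last of these steps leaves the orthant by a very small amount. When the violated sign constraint is added, the multiplier mass passes to the newest tangent plane, which is better than the previous one by only about $v^{2}$. The pattern then repeats on the next axis. An error of order $v^{p}$ that falls by order $v^{2}$ per round gives the stated rate.

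A function with unbounded curvature at the corner of an orthant also underlies Wolfe's example of zigzagging for gradient methods \cite{Wol72}. Here the zigzagging has to survive exact reoptimization over the stored halfspaces.

\subsection{The sets}

Put $m=M+1$ and $\beta=\alpha/p$. Indices of coordinates in $\R^{3}$ are read modulo $3$. For $\xi>0$ and $\varepsilon\geq0$, let
\[
T(\xi)=\beta(\xi-\xi^{-\alpha}),\qquad U_{\varepsilon}(\xi)=\xi+\varepsilon\xi^{\alpha}(\xi^{p}/p+\beta).
\]
These maps describe the plane curve $z=y^{p}/p$. Its tangent and its normal at $y=\xi v$ meet the line $z=-\beta v^{p}$ at $y=vT(\xi)$ and $y=vU_{\varepsilon}(\xi)$ respectively, where $\varepsilon=v^{2\alpha}$.

The map $T$ is an increasing diffeomorphism from $(0,\infty)$ onto $\R$, with $T(1)=0$ and $T(\xi)<\xi$. Define smooth functions of $\varepsilon$ by the backward recursion
\begin{equation}
\eta_{m}=0,\qquad\xi_{j}=T^{-1}(\eta_{j}),\qquad\eta_{j-1}=U_{\varepsilon}(\xi_{j})\qquad(j=m,\dots,1).\label{eq:ideal}
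\end{equation}
Put $Y=\eta_{0}(0)$. At $\varepsilon=0$ we have $\eta_{j-1}=\xi_{j}$, and these numbers decrease strictly from $\xi_{1}=Y$ to $\xi_{m}=1$.

Let $A\geq1$ be a large constant, to be chosen later. For small $v>0$, define the \emph{tilt}
\begin{equation}
\tau(v)=v\,\eta_{0}(v^{2\alpha})-Av^{2-\alpha}.\label{eq:tau}
\end{equation}
As $v\to0$, we have $\tau(v)/v\to Y$, $\tau'(v)\to Y$ and $v\tau''(v)\to0$. Choose $R_{A}>0$ so that these three quantities are at most $Y+1$ in absolute value on $(0,2R_{A}]$. Multiply $\tau$ by a fixed smooth cutoff function of $v/R_{A}$, equal to $1$ for $v\leq R_{A}$ and to $0$ for $v\geq2R_{A}$. Then $\tau$ is defined on $(0,\infty)$, and the three quantities have bounds that do not depend on $A$.

Next, let $\Gamma_{i}=\{u:|u_{j}|\leq u_{i}/2\mbox{ for }j\neq i\}$. These three cones meet only at $0$. Take a smooth even convex function $\zeta$ on $\R$ that vanishes on $[-\frac12,\frac12]$ and has $\zeta(1)=1$. Let $N$ be the norm with unit ball $\{u:\sum_{j}\zeta(u_{j})\leq1\}$. It is smooth away from $0$, and $N(u)=u_{i}$ on $\Gamma_{i}$.

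Let $\chi_{i}$ be a smooth function on $\R^{3}\setminus\{0\}$ that is positively homogeneous of degree $0$, is supported in $\Gamma_{i}$, and equals $1$ near $e_{i}$. Put $Q(0)=0$ and
\[
Q(u)=\sum_{i=1}^{3}\chi_{i}(u)\big(u_{i}u_{i-1}-\tau(u_{i})u_{i+1}\big).
\]
On $\Gamma_{i}$, the coordinate $u_{i}$ is comparable to $\|u\|$. The bounds on $\tau$ therefore give $Q(u)=O(\|u\|^{2})$, $\nabla Q(u)=O(\|u\|)$ and $\|\nabla^{2}Q(u)\|\leq B$ for $u\neq0$, where $B$ does not depend on $A$. So $\nabla Q$ is $B$-Lipschitz, and
\[
\varphi(u)=\frac{1}{p}N(u)^{p}+Q(u)+\frac{B}{2}\|u\|^{2}
\]
is convex. The gradient of $N^{p}$ is homogeneous of degree $\alpha$ and smooth away from $0$, so $\nabla\varphi$ is locally $\alpha$-H\"older. Also $\varphi(0)=0$ and $\nabla\varphi(0)=0$, so $\varphi\geq0$.

For a small $v_{0}>0$, the five sets are, in this order,
\begin{align*}
S & =\{(u,z):z\geq v_{0}u_{1}-\tau(v_{0})u_{2}+v_{0}u_{3}-\beta v_{0}^{p}\},\\
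O_{j} & =\{(u,z):u_{j}\geq0\}\qquad(j=1,2,3),\\
E & =\{(u,z):z\geq\varphi(u)\}.
\end{align*}
Let $x_{0}=(0,-1)$. The intersection contains the origin and lies in $\{z\geq0\}$, so $\bar{x}=0$ and $D=1$. The origin is an interior point of $S$, which serves only to start the pattern. Parts (1) and (2) of Theorem \ref{thm:lower} are now clear.

\begin{rem}
(Order of the constants) Until the final estimate of this section, the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\alpha$, $M$ and the fixed auxiliary functions. They do not depend on $A$. We first choose $A$ large compared with these constants, and then choose $v_{0}$ small depending on $A$. All estimates are for $0<v\leq v_{0}$. We write $\omega=v^{1-\alpha}$. Then $v\leq\omega$ and $v^{p}\omega=v^{2}$, and $A\omega$ is as small as we wish.
\end{rem}

\subsection{The halfspaces generated by $E$}

Apart from the $O_{j}$, every halfspace that occurs has the form
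\begin{equation}
G=\{(u,z):z\geq\langle g^{G},u\rangle-\delta^{G}\}.\label{eq:form}
\end{equation}
We omit the superscripts when no confusion can arise.

\begin{lem}
\label{lem:proj}(Projecting from an axis) Let $\frac12\leq\eta\leq2Y$ and $-v^{p}\leq z<0$. Projecting $(\eta ve_{i},z)$ onto $E$ generates a halfspace of the form \eqref{eq:form}. There is a number $w=\eta v+O(v^{p})$ such that
\begin{gather}
g_{i}=w^{\alpha}+O(v),\qquad\eta v=w+w^{\alpha}(w^{p}/p-z)+O(v^{2}),\label{eq:proj}\\
\max\big\{|g_{i+1}+\tau(w)|,\ |g_{i-1}-w|,\ |\delta-\beta w^{p}|\big\}\leq C_{0}w^{2},\label{eq:type}
\end{gather}
where $C_{0}$ does not depend on $A$.
\end{lem}

\begin{proof}
Let the projection be $(u,\varphi(u))$, and put $w=u_{i}$ and $\theta=\varphi(u)-z$. Then
\[
g=\nabla\varphi(u),\qquad\delta=\langle g,u\rangle-\varphi(u),\qquad\eta ve_{i}-u=\theta g.
\]
The distance to $E$ is at most $\varphi(\eta ve_{i})-z=O(v^{p})$. Hence $\theta$ and $\|u-\eta ve_{i}\|$ are $O(v^{p})$. In particular the direction of $u$ is close to $e_{i}$, and near $u$ the function $\varphi$ is given by
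\[
\varphi(u)=u_{i}^{p}/p+u_{i}u_{i-1}-\tau(u_{i})u_{i+1}+\tfrac{B}{2}\|u\|^{2}.
\]
It follows that $\varphi(u)=w^{p}/p+O(v^{2})$ and
\[
g_{i}=w^{\alpha}+O(v),\qquad g_{i+1}=-\tau(w)+Bu_{i+1},\qquad g_{i-1}=w+Bu_{i-1}.
\]
Thus $g_{i\pm1}=O(v)$, and so $u_{i\pm1}=-\theta g_{i\pm1}=O(v^{p+1})$. Substituting into the formulas for $g_{i\pm1}$ and $\delta$ gives \eqref{eq:type}. The identity $\eta v-w=\theta g_{i}$ gives the rest of \eqref{eq:proj}.
\end{proof}

\begin{defn}
(Types and corners) A halfspace \eqref{eq:form} containing $K$ has \emph{type} $(i,w)$ if $g_{i}>0$ and \eqref{eq:type} holds. A state $(x,J)$ of the algorithm is a \emph{corner of type} $(i,v)$ if $J=\{G,O_{i},O_{i-1}\}$, where $G$ has type $(i,v)$. The \emph{segment} of this corner is
\[
\Sigma=\{(ye_{i+1},z)\in\partial G:|y|\leq2Yv\}.
\]
\end{defn}

For example, $S$ has type $(1,v_{0})$. On the segment of a corner of type $(i,v)$,
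\begin{equation}
\|u\|=O(v),\qquad z=-\beta v^{p}+O(v^{2}).\label{eq:level}
\end{equation}

We will also use the first equation of \eqref{eq:path} in coordinates. At each point $(u,z)$ on the path of an inner GI step,
\begin{equation}
1+z=\sum_{G}\lambda_{G},\qquad u_{j}=\mu_{j}-\sum_{G}\lambda_{G}\,g_{j}^{G}\qquad(j=1,2,3).\label{eq:kkt}
\end{equation}
The sums run over the retained and entering halfspaces of the form \eqref{eq:form}. The number $\mu_{j}$ is the multiplier of $O_{j}$, and is zero unless $O_{j}$ is retained or entering. All multipliers are nonnegative.

\subsection{One round}

Starting from a corner of type $(i,v)$, a \emph{round} consists of $m+1$ inner GI steps. The first $m$ use the halfspaces $G_{1},\dots,G_{m}$ obtained by projecting the current point onto $E$. The last uses $O_{i+1}$. We study a round first, and check afterwards that Algorithm \ref{alg:main} performs exactly these steps.

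\begin{lem}
\label{lem:round}(Effect of a round) Consider a corner of type $(i,v)$ with active family $\{G,O_{i},O_{i-1}\}$ and segment $\Sigma$. The round is well defined, and the following hold.
\begin{enumerate}
\item[(a)] The starting point and the results of the first $m$ steps lie on $\Sigma$. Their coordinates $u_{i+1}$ satisfy $y_{0}>\dots>y_{m-1}>0>y_{m}$. After step $j\leq m$, the active family is $\{G,G_{j},O_{i},O_{i-1}\}$, and the point lies in $G_{1},\dots,G_{j}$.
\item[(b)] The round ends at a corner of type $(i+1,v')$ with active family $\{G_{m},O_{i+1},O_{i}\}$, where
\[
v'=v-\Theta(Av^{2-\alpha}).
\]
The point of this corner lies in $G$.
\item[(c)] The segment of the new corner lies in each of $G_{1},\dots,G_{m}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $(g,\delta)$ be the data of $G$, and let $(g^{j},\delta^{j})$ be those of $G_{j}$. Put $\varepsilon=v^{2\alpha}$.

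\textbf{Step 1: The starting point.} By \eqref{eq:kkt}, it satisfies $y_{0}=-(1+z)g_{i+1}$. Together with $z=g_{i+1}y_{0}-\delta$, this gives
\begin{equation}
y_{0}=-\frac{(1-\delta)g_{i+1}}{1+g_{i+1}^{2}}=\tau(v)+O(v^{2})=v\big(\eta_{0}(\varepsilon)-A\omega+O(\omega)\big).\label{eq:start}
\end{equation}

\textbf{Step 2: Candidates for the next $m$ points.} For $j=1,\dots,m$, let $G_{j}$ be generated from the point of $\Sigma$ with coordinate $y_{j-1}$. Let $y_{j}$ be the coordinate at which $\partial G_{j}$ crosses the line through $\Sigma$. Write $\hat{\eta}_{j}=y_{j}/v$.

Suppose that $\hat{\eta}_{j-1}\in[\frac12,2Y]$. By \eqref{eq:level}, Lemma \ref{lem:proj} applies on the axis $i+1$. So $G_{j}$ has type $(i+1,\hat{\xi}_{j}v)$ for some $\hat{\xi}_{j}\in[\frac14,4Y]$, and
\begin{equation}
\hat{\eta}_{j-1}=U_{\varepsilon}(\hat{\xi}_{j})+O(\omega),\qquad
\hat{\eta}_{j}=\frac{\delta^{j}-\delta}{v\,(g_{i+1}^{j}-g_{i+1})}=T(\hat{\xi}_{j})+O(\omega).\label{eq:actual}
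\end{equation}
On $[\frac14,4Y]$, the derivatives of $U_{\varepsilon}$ and $T$ lie between two positive constants. Subtract \eqref{eq:actual} from \eqref{eq:ideal} and apply the mean value theorem, starting from \eqref{eq:start}. If $A$ is large enough to dominate the finitely many $O(\omega)$ terms, induction on $j$ gives
\begin{equation}
\hat{\xi}_{j}=\xi_{j}(\varepsilon)-\Theta(A\omega),\qquad\hat{\eta}_{j}=\eta_{j}(\varepsilon)-\Theta(A\omega).\label{eq:drift}
\end{equation}
Since $\varepsilon$ and $A\omega$ are small, this keeps $\hat{\eta}_{j}$ in $[\frac12,2Y]$ for $j<m$, as the induction requires.

Recall that $\eta_{m}=0$ and $\xi_{m}=1$ for all $\varepsilon$. So \eqref{eq:drift} gives the inequalities for the $y_{j}$ in (a), and $y_{m}\geq-v$. It also shows that $v':=\hat{\xi}_{m}v$ satisfies
\begin{equation}
v-v'=\Theta(Av^{2-\alpha}),\qquad v^{p}-(v')^{p}=\Theta(Av^{2}).\label{eq:drop}
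\end{equation}
As $g_{i+1}^{j}>g_{i+1}$, a point of $\Sigma$ lies in $G_{j}$ exactly when its coordinate is at most $y_{j}$.

\textbf{Step 3: The inner GI steps reach these points.} Consider step $j\leq m$, assuming (a) for the earlier steps. As long as $G$, $O_{i}$ and $O_{i-1}$ are retained, the path stays on $\Sigma$ between the coordinates $y_{j-1}$ and $y_{j}$. The only other halfspaces involved are $G_{j}$ and, if $j>1$, $G_{j-1}$.

These last two have slopes $\Theta(v^{\alpha})$ in coordinate $i+1$, whereas $u_{i+1}$ and $g_{i+1}$ are $O(v)$. By \eqref{eq:kkt}, their multipliers are $O(\omega)$, and so $\lambda_{G}=1-O(\omega)>0$. All the halfspaces of the form \eqref{eq:form} that are involved have positive slope in coordinate $i$, so $\mu_{i}>0$. Finally,
\[
\mu_{i-1}=\lambda_{G}g_{i-1}+O(\omega v)=v\big(1+O(\omega)\big)>0.
\]
Hence none of $G$, $O_{i}$ and $O_{i-1}$ is dropped, and the step ends at the coordinate $y_{j}$. The halfspace $G_{j-1}$ is not tight there, so it has been dropped. This proves (a).

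\textbf{Step 4: The last step.} Since $y_{m}<0$, the halfspace $O_{i+1}$ is violated. The step with $O_{i+1}$ ends with an active family $J'$ such that
\[
O_{i+1}\in J'\subset\{G,G_{m},O_{1},O_{2},O_{3}\}.
\]
By Lemma \ref{lem:step} and \eqref{eq:level}, its path stays within distance $O(v^{p/2})$ of the origin. So $\frac12\leq1+z\leq2$ along the path. We decide the membership of the other four halfspaces in turn.
\begin{itemize}
\item $O_{i}\in J'$. While it is retained, its multiplier is $\lambda_{G}g_{i}+\lambda_{G_{m}}g_{i}^{m}$. This is positive because $\lambda_{G}+\lambda_{G_{m}}\geq\frac12$.
\item $G_{m}\in J'$. Otherwise every member of $J'$ would contain the starting point of the round. The final point would then be no farther from $x_{0}$ than that starting point, which is impossible.
\item $G\notin J'$. Otherwise the final point would lie on $\partial G\cap\partial G_{m}$ with $u_{i}=u_{i+1}=0$, so that
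\[
\delta-\delta^{m}=(g_{i-1}-g_{i-1}^{m})u_{i-1}.
\]
If $O_{i-1}\in J'$, then $u_{i-1}=0$. If not, then $u_{i-1}=O(v)$ by \eqref{eq:kkt}. In both cases $\delta-\delta^{m}=O(v^{2})$. For large $A$, this contradicts \eqref{eq:type} and \eqref{eq:drop}.
\item $O_{i-1}\notin J'$. Otherwise its multiplier would be $\lambda_{G_{m}}g_{i-1}^{m}$. This is negative, since $i-1\equiv i+2$ gives $g_{i-1}^{m}=-\tau(v')+O(v^{2})<0$.
\end{itemize}
Thus $J'=\{G_{m},O_{i+1},O_{i}\}$, and we have a corner of type $(i+1,v')$. By Step 1, its point lies on its segment $\Sigma'$.

\textbf{Step 5: The dropped halfspaces.} On $\Sigma'$ we have
\[
u_{i}=u_{i+1}=0,\qquad u_{i-1}=O(v),\qquad z=-\beta(v')^{p}+O(v^{2}).
\]
The slopes of $G,G_{1},\dots,G_{m-1}$ in coordinate $i-1$ are $O(v)$. Their offsets $\delta,\delta^{1},\dots,\delta^{m-1}$ are all at least $\beta v^{p}-O(v^{2})$, because $\hat{\xi}_{j}>1$ for $j<m$. By \eqref{eq:drop}, each of these halfspaces contains $\Sigma'$ when $A$ is large. Since also $\Sigma'\subset\partial G_{m}$, this completes (b) and (c).
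\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

It remains to prove part (3).

\textbf{The first three iterations.} The point $x_{0}$ violates $S$. Its projection onto $S$ is at distance $O(v_{0})$ from the origin and $1-O(v_{0}^{p})$ from $x_{0}$. By Lemma \ref{lem:step}, the multiplier $1+z$ of $S$ stays close to $1$ during the next two steps.

By \eqref{eq:kkt}, the coordinates of $u$ after the first step have signs $(-,+,-)$. The second step adds $O_{1}$ and gives the signs $(0,+,-)$. The set $O_{2}$ is skipped. The third step adds $O_{3}$, while the multiplier $(1+z)v_{0}$ of $O_{1}$ stays positive. Nothing is dropped, so no further inner GI steps are possible in these iterations. We arrive at a corner of type $(1,v_{0})$ with active family $\{S,O_{1},O_{3}\}$.

Lemma \ref{lem:round} now gives an infinite sequence of rounds $t=0,1,\dots$. Round $t$ starts at a corner of type $(t+1,v_{t})$, and
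\begin{equation}
v_{t+1}=v_{t}-\Theta(Av_{t}^{2-\alpha}).\label{eq:vt}
\end{equation}
We check that Algorithm \ref{alg:main} has to follow these rounds.

\textbf{The order of the sets.} The segment of round $0$ lies on $\partial S$. On every later segment, $\|u\|=O(v_{0})$ and $z\geq-\beta v_{1}^{p}-O(v_{0}^{2})$. By \eqref{eq:drop}, these segments lie in $S$ when $A$ is large. So $S$ is never violated again.

In a round that starts from type $(i,v)$, Lemma \ref{lem:round}(a) shows that $E$ is the only violated set before each of the first $m$ steps. After step $m$, the violated sets are $O_{i+1}$ and $E$. As $E$ has just been used, the cyclic order selects $O_{i+1}$, and the generated halfspace is $O_{i+1}$ itself.

\textbf{The pool.} Recall that $m>M$. During step $j\leq m$ of such a round, the pool can contain only $G$, $O_{i}$, $O_{i-1}$, $G_{1},\dots,G_{j}$, and halfspaces generated by $E$ in the preceding round. The result of the step lies in all of them, by part (a) of Lemma \ref{lem:round} for this round and part (c) for the preceding one.

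During the last step, the pool lies in $\{G,G_{1},\dots,G_{m},O_{1},O_{2},O_{3}\}$. The new corner lies in all of these, by parts (b) and (c) and because it has $u\geq0$. Thus no member of the pool is ever violated after the first inner GI step of an iteration, and all runs coincide.

\textbf{The rate.} Now regard $A$ and $v_{0}$ as fixed. By \eqref{eq:vt}, $v_{t+1}^{-(1-\alpha)}-v_{t}^{-(1-\alpha)}=\Theta(1)$, and hence $v_{t}=\Theta\big((t+1)^{-1/(1-\alpha)}\big)$. For $k\geq3$, the iterate $x_{k}$ lies on the segment of round $t=\lfloor(k-3)/(m+1)\rfloor$. By \eqref{eq:level},
\[
\Delta_{k}=1-\sqrt{(1+z)^{2}+\|u\|^{2}}=\beta v_{t}^{p}+O(v_{t}^{2})=\Theta\big(k^{-(1+\alpha)/(1-\alpha)}\big).
\]
Since $\Delta_{1}$ and $\Delta_{2}$ are positive, the estimate holds for all $k\geq1$. \qed

\section{Analytic boundaries}

We now show that linear convergence in Theorem \ref{thm:upper}(c) cannot be replaced by superlinear convergence. The example uses the familiar fact that tangent cuts to a disc act as a bisection.

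\begin{prop}
\label{prop:disc}(No superlinear convergence) There is a BAP in $\R^{2}$, with a disc and two halfplanes containing it, such that for every $M$ all runs of Algorithm \ref{alg:main} satisfy
\[
\|x_{k}-\bar{x}\|=\Theta(2^{-k})\quad\mbox{and}\quad\Delta_{k}=\Theta(4^{-k}).
\]
\end{prop}

\begin{proof}
Let $\theta_{0}>0$ be small. Put $\theta_{j}=(-\frac12)^{j}\theta_{0}$, $\nu_{j}=(\cos\theta_{j},\sin\theta_{j})$ and $F_{j}=\{x:\langle\nu_{j},x\rangle\leq1\}$. Take the sets $F_{0}$, $F_{1}$ and the unit disc, in this order, and let $x_{0}=(3,0)$. Then $\bar{x}=(1,0)$.

Since $(\theta_{j}+\theta_{j+1})/2=\theta_{j+2}$, the lines $\partial F_{j}$ and $\partial F_{j+1}$ meet at
\[
V_{j}=\nu_{j+2}/\cos(3\theta_{j}/4).
\]
The vector $x_{0}-V_{j}$ has polar angle $-\theta_{j}/8+O(|\theta_{j}|^{3})$. It therefore lies in the interiors of both $\cone\{\nu_{j},\nu_{j+1}\}$ and $\cone\{\nu_{j+1},\nu_{j+2}\}$, and outside $\cone\{\nu_{j},\nu_{j+2}\}$.

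The first iterate $x_{1}=x_{0}-(3\cos\theta_{0}-1)\nu_{0}$ satisfies $\langle\nu_{1},x_{1}\rangle=1+\frac{27}{8}\theta_{0}^{2}+O(\theta_{0}^{4})$, so it violates $F_{1}$. On the way from $x_{1}$ to $V_{0}$, the multiplier of $F_{0}$ is affine and is positive at both ends. So $x_{2}=V_{0}$.

Suppose that $x_{j+2}=V_{j}$, with active family $\{F_{j},F_{j+1}\}$. No earlier angle lies between $\theta_{j}$ and $\theta_{j+1}$, so $V_{j}$ lies in all of $F_{0},\dots,F_{j+1}$. Thus no stored halfplane is violated, and the next halfplane is $F_{j+2}$, generated by the disc.

The inner GI step must drop a halfplane before it can move. By the position of $x_{0}-V_{j}$, it drops $F_{j}$. The multiplier of $F_{j+1}$ is then positive at both $V_{j}$ and $V_{j+1}$, so $x_{j+3}=V_{j+1}$. Finally,
\[
\|V_{j}-\bar{x}\|=|\theta_{j}|/4+O(\theta_{j}^{2}),\qquad2-\|V_{j}-x_{0}\|=\tfrac{15}{64}\theta_{j}^{2}+O(\theta_{j}^{4}).\qedhere
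\]
\end{proof}

In particular, $\|x_{k+s}-\bar{x}\|/\|x_{k}-\bar{x}\|$ does not tend to zero for any fixed $s$, so the convergence is not multiple-term superlinear in the sense of \cite{Pan13}. This is consistent with the experiment in \cite[Section 4]{Pan13}, where the solution is the point at which two boundaries cross in the plane. Here the solution lies on a smooth arc of $\partial K$.

\section{Conclusion}

For intersections with nonempty interior, the cyclic active set algorithm turns $C^{1,\alpha}$ smoothness, $0<\alpha<1$, into the rate $k^{-(1+\alpha)/(1-\alpha)}$ for the optimal value. In dimension four and higher this rate is exact. It cannot be improved by storing any fixed number of recent halfspaces, or by solving the QPs to optimality. From $C^{1,1}$ on, linear convergence is guaranteed and superlinear convergence is not.

The example of Theorem \ref{thm:lower} depends on $M$, and its three sign constraints have zero multipliers at the solution. We do not know whether the same rate occurs under strict complementarity or in dimension less than four. Our results also do not cover rules that aggregate halfspaces, or that select inactive halfspaces by a criterion other than age.

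\end{document}
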